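\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\XS}{\mathcal{X}^\star}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\mathbf{e}}

\title{Optimal Global Acceleration of Rescaled Gradient Methods\\ for Monotone Equation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone equation (ME) problems $F(x)=0$. Lin and Jordan proved that a rescaled gradient method reduces $\|F(x)\|$ at the rate $O(k^{-p/2})$ if $F$ is \emph{$p^{\rm th}$-order strongly Lipschitz continuous}, an assumption that consists of $p$ inequalities. We obtain the rate $O(k^{-p})$ from just one of them, which bounds the derivative of $F$ in the direction of $F$ and gives no control of the Jacobian norm. Our method uses only values of $F$ and does not know $p$, the smoothness constant or the distance to a solution. We prove that no first-order method, deterministic or randomized, has a better rate, even under all $p$ inequalities.

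We also determine the optimal deterministic rate of $q^{\rm th}$-order methods, $1\le q\le p$, on a class that contains the strongly Lipschitz operators. This rate is $\Theta(k^{-p(3q-1)/(2q)})$, and it is attained without line search. The recently established optimal rate $k^{-(3p-1)/2}$ of $p^{\rm th}$-order methods is the endpoint $q=p$.
\end{abstract}

\section{Introduction}
Optimality conditions in convex minimization, convex-concave min-max problems and many games take the form of a monotone equation. Given $F:\br^d\to\br^d$ with $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y$, the ME problem asks for a point $x^\star$ with
\begin{equation}\label{prob}
F(x^\star)=0.
\end{equation}
We measure progress by the residue $\|F(x)\|$. For Lipschitz operators the optimal first-order rate is $1/k$, and it is obtained by anchoring the iterates at the initial point~\cite{Halpern,EAG,FEG}.

Lin and Jordan~\cite{LJ} discretized a rescaled gradient system and obtained the rate $O(k^{-p/2})$ in two settings. Their $p^{\rm th}$-order method requires that $D^{(p-1)}F$ be $L$-Lipschitz. Their first-order method requires \emph{$p^{\rm th}$-order strong Lipschitz continuity}, which means that in addition
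\begin{equation}\label{strong}
\|D^{(m)}F(x)[F(x)]^m\|\le L^{m/p}\|F(x)\|^{m+1-m/p},\qquad 1\le m\le p-1.
\end{equation}
(They write $L$ in place of $L^{m/p}$. Replacing their constant by $\max\{L,L^p\}$ gives~\eqref{strong}, so the class is the same. Our normalization makes the constant scale linearly with $F$.)

The first setting is now understood. The rate was improved to $\tilde O(k^{-p})$ in~\cite{ChenH} and then to $k^{-(3p-1)/2}$, with logarithmic factors in~\cite{HZhang,JY} and without them in~\cite{XZhang}. Matching lower bounds appear in~\cite{ChenL,HZhang,JY}. All these methods evaluate derivatives up to order $p-1$. In the second setting, where only values of $F$ are available, we know of no stated improvement on $O(k^{-p/2})$ for $p\ge2$ and of no lower bound. Lin and Jordan also asked whether their approach can be combined with anchoring.

This paper settles the second setting. Our standing assumption is that
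\begin{quote}\centering
\emph{$F$ is continuous and monotone, its set of zeros $\XS$ is nonempty, and $F(x_0)\neq0$.}
\end{quote}
We write $\Delta=\dist(x_0,\XS)$.

\paragraph{Our Contributions.}
\begin{enumerate}
\item We give a parameter-free first-order method with the rate $O(L\Delta^pk^{-p})$ (Theorem~\ref{thm:first}). It needs only the case $m=1$ of~\eqref{strong}. Neither the other cases nor the Lipschitz continuity of any derivative is assumed.
\item We give a $q^{\rm th}$-order method with the rate $O(L\Delta^pk^{-p(3q-1)/(2q)})$ under a condition that we call $(p,q)$-smoothness (Theorem~\ref{thm:high}). Every monotone strongly Lipschitz operator satisfies this condition for all $q\le p$ (Theorem~\ref{thm:reg}). For $q=p$ the rate is that of~\cite{XZhang} and is not new.
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). The first-order bound holds for all randomized methods on the original class of~\cite{LJ}.
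\end{enumerate}

\paragraph{Additional Related Works.}
Strong Lipschitz continuity originates in work on convex minimization~\cite{Wilson}. The closest first-order results concern the condition $\|DF\|\le L_0+L_1\|F\|$, whose complexity was determined up to logarithms by Rudomanov et al.~\cite{Everest}. Given the full Jacobian bound $\|DF\|=O(\|F\|^{1-1/p})$, their Proposition~3.3 with tuned $L_0,L_1$ gives residue $\epsilon$ in $O(\epsilon^{-1/p}\sqrt{\log(1/\epsilon)})$ steps. For strongly Lipschitz operators that Jacobian bound is a consequence of our Theorem~\ref{thm:reg}. It does not follow from the hypothesis of Theorem~\ref{thm:first} (see Section~\ref{sec:disc}).

We borrow several tools. The anchored proximal method with variable steps, its potential, and the extrapolated point in Algorithm~\ref{alg:high} are as in Jiang and Yoon~\cite{JY}, who build on~\cite{EAG,FEG}. Yoon and Ryu~\cite{Flock} compared explicit anchored methods with proximal trajectories for Lipschitz operators. Restarting when the residue has dropped by a fixed factor is used in~\cite{LuYang}. Our damping adapts that of Carmon et al.~\cite{Carmon} from convex minimization, using the averaging formula of~\cite{BSS}.

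The first-order lower bound uses the Krylov and rotation arguments of~\cite{Nem,Chewi}, a signed shift as in~\cite{ParkRyu}, and a weak form of the rational Bernstein inequality~\cite{BE}. The high-order lower bound starts from a chain of the kind used in~\cite{JangRyu,JY}. Hard operators defined through their inverses also appear in~\cite{Everest}.

\paragraph{Organization.}
Section~\ref{sec:system} derives regularity properties of $F$ from its flow. Section~\ref{sec:alg} presents the methods and the main results. Sections~\ref{sec:analysis} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:conclu} lists open questions.

\paragraph{Notation.}
Vectors carry the Euclidean norm and multilinear maps the induced norm. The $m^{\rm th}$ derivative is $D^{(m)}F$, and a $q^{\rm th}$-order method evaluates $F,\dots,D^{(q-1)}F$. Both $p$ and $q$ are positive integers. Constants $C,c>0$ are absolute, and $C_p,c_p>0$ depend only on $p$; their values may change between occurrences. We set $0^0=1$, $1/0=\infty$ and
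\[
\rho(x)=(\|F(x)\|/L)^{1/p}.
\]

\section{Continuous-Time Anchored Rescaled Gradient Systems}\label{sec:system}
We first describe the system that suggests the rate $k^{-p}$, and then prove the estimates that make its discretization possible.

\subsection{Reformulation via a change of time}
Consider, with $A(0)=0$ and $x(0)=x_0$, the system
\begin{equation}\label{sys}
\dot A=\|F(x)\|^{1/p-1},\qquad \dot x=\dot A\Big(\frac{x_0-x}{A}-F(x)\Big).
\end{equation}
With $A$ as the time variable this is the anchor flow, along which $\|F(x)\|\le2\Delta/A$~\cite{Suh}. Hence $\dot A\ge(A/2\Delta)^{1-1/p}$, which gives $\|F(x(t))\|\le(2p\Delta/t)^p$. This calculation is only motivation and is not used in the proofs. The issue is whether a unit of time can be simulated by boundedly many evaluations of $F$.

\subsection{Main results}
\begin{definition}
$F$ is \emph{$p^{\rm th}$-order directionally Lipschitz} with constant $L$ if it is continuously differentiable and $\|DF(x)F(x)\|\le L^{1/p}\|F(x)\|^{2-1/p}$ for all $x$.
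\end{definition}
\begin{definition}
Let $1\le q\le p$. An operator $F\in C^{q-1}$ is \emph{$(p,q)$-smooth} with constant $L$ if its Taylor polynomial $P_v$ of degree $q-1$ at $v$ satisfies, for all $x,v$,
\begin{equation}\label{smooth}
\|F(x)-P_v(x)\|\le L\max\{\rho(x),\|x-v\|\}^{p-q}\|x-v\|^q.
\end{equation}
\end{definition}
For $p\ge2$, strongly Lipschitz operators are directionally Lipschitz. If $D^{(p-1)}F$ is $L$-Lipschitz, then $F$ is $(p,p)$-smooth with constant $L/p!$.

\begin{theorem}\label{thm:reg}
Let $F$ be monotone and $p^{\rm th}$-order directionally Lipschitz with constant $L$.
\begin{enumerate}
\item[(a)] $\|F(x)\|\le\max\{4\|F(v)\|,\,20^pL\|x-v\|^p\}$ for all $x,v$.
\item[(b)] If $\|x-v\|\le10^{-4}\rho(v)$, then $\|F(x)-F(v)\|\le\frac18\|F(v)\|$.
\item[(c)] If also $D^{(p-1)}F$ is $L$-Lipschitz, then $F$ is $(p,q)$-smooth with constant $C_pL$ for every $q\le p$.
\end{enumerate}
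\end{theorem}
\begin{proof}
Let $w_x$ solve $\dot w=-F(w)$ with $w_x(0)=x$. Monotonicity makes both $\|F(w_x(t))\|$ and $\|w_x(t)-w_v(t)\|$ nonincreasing. In particular, the flow exists for all $t\ge0$. Put $\kappa(x)=L^{1/p}\|F(x)\|^{2-1/p}$. Since $\frac{d}{dt}F(w)=-DF(w)F(w)$,
\begin{equation}\label{flow}
\|F(w_x(t))-F(x)\|\le t\kappa(x),\qquad \|w_x(t)-x+tF(x)\|\le\tfrac12t^2\kappa(x).
\end{equation}

(a) Suppose that $f=F(x)$ has $\|f\|>4\|F(v)\|$, and take $t=\rho(x)/(4\|f\|)$, so that $t\kappa(x)=\|f\|/4$. By~\eqref{flow}, $w_x(t)=x-t(f+e_1)$ and $F(w_x(t))-F(v)=f+e_2$, where $\|e_1\|\le\|f\|/8$ and $\|e_2\|\le\|f\|/2$. Monotonicity between $w_x(t)$ and $v$ gives
\[
0\le\ip{f+e_2}{x-v-t(f+e_1)}\le\tfrac32\|f\|\|x-v\|-\tfrac5{16}t\|f\|^2.
\]
Thus $\rho(x)\le20\|x-v\|$.

(b) We may assume $F(v)\ne0$. Part (a) gives $\|F(x)\|\le4\|F(v)\|$, so $\kappa(x)\le16\kappa(v)$. Apply~\eqref{flow} at $x$ and at $v$, and use $\|w_x(t)-w_v(t)\|\le\|x-v\|$. This yields
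\[
\|F(x)-F(v)\|\le\tfrac2t\|x-v\|+\tfrac{17}2t\kappa(v).
\]
For $t=\rho(v)/(200\|F(v)\|)$ the right side is at most $(0.04+0.0425)\|F(v)\|$.

(c) Let $s=\|x-v\|>0$, $\varrho=\max\{\rho(x),s\}$ and $y(\tau)=v+\tau\varrho(x-v)/s$. For $\tau\in[0,1]$ we have $\|y(\tau)-x\|\le\varrho$, so $\|F(y(\tau))\|\le20^pL\varrho^p$ by (a). The Taylor polynomial $\sum_{m<p}a_m\tau^m$ of $F(y(\tau))$ at $0$ is therefore bounded by $(20^p+1)L\varrho^p$ on $[0,1]$. Lagrange interpolation at $p$ fixed nodes gives $\|a_m\|\le C_pL\varrho^p$. At $\tau=s/\varrho\le1$ we obtain
\[
\|F(x)-P_v(x)\|\le\sum_{m=q}^{p-1}\|a_m\|(s/\varrho)^m+Ls^p\le C_pL\varrho^{p-q}s^q.
\]
A factor $C_p\ge1$ is absorbed in~\eqref{smooth} by replacing $L$ with $C_p^pL$.
\end{proof}

\subsection{Discussion}\label{sec:disc}
The proof of (b) is a nonlinear version of the Kallman--Rota argument~\cite{KR}. Without the extra hypothesis of (c), it cannot be strengthened to a Jacobian bound. On $\br^2$, let $\chi\ge0$ be smooth and supported in the ball of radius $1/2$ about $\be_1$, with $\chi(\be_1)=1$. Set
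\[
F_\eta(x)=\|x\|^{p-1}x+\eta\chi(x)\tanh(x_2/\eta^2)\,\be_2.
\]
The Jacobian of the second term is $\eta^{-1}\chi(x)\operatorname{sech}^2(x_2/\eta^2)\be_2\be_2^\top+O(\eta)$, so $F_\eta$ is monotone for small $\eta$. On the support of $\chi$, the norm of $F_\eta$ is bounded above and below, and its second coordinate is $O(|x_2|+\eta)$. Hence $DF_\eta F_\eta=O(1)$ there. Thus $F_\eta$ is directionally Lipschitz with a constant independent of $\eta$, whereas $\|F_\eta(\be_1)\|=1$ and $\|DF_\eta(\be_1)\|\ge1/\eta$.

\section{Discrete-Time Algorithms}\label{sec:alg}
We give two anchored schemes. The first uses only part (b) of Theorem~\ref{thm:reg}, and the second uses $(p,q)$-smoothness.

\subsection{Temporal discretization}
Let $A_{k+1}=A_k+\lambda_k$ and $\beta_k=\lambda_k/A_{k+1}$. An implicit discretization of~\eqref{sys} with anchor $y$ is
\begin{equation}\label{prox}
w_{k+1}=\beta_ky+(1-\beta_k)w_k-\lambda_kF(w_{k+1}),\qquad w_0=y.
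\end{equation}
It is well defined by Minty's theorem. To make it explicit, we evaluate $F$ after a normalized step of length $r$. For $F(v)\ne0$, call $(v,r)$ \emph{stable} if
\[
\Big\|F\Big(v-r\frac{F(v)}{\|F(v)\|}\Big)-F(v)\Big\|\le\frac18\|F(v)\|.
\]

\subsection{Algorithmic schemes}
Algorithm~\ref{alg:first} uses two values of $F$ per update. It moves the anchor when the residue has halved, and halves $r$ when stability fails. Its output at any time is the current anchor.

\begin{algorithm}[ht]
\caption{Anchored First-Order ME Method}\label{alg:first}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$ and any $r_0>0$.
\STATE \textbf{Initialization:} $y\gets x_0$, $r\gets r_0$. Double $r$ while $(x_0,r)$ is stable.
\STATE \textbf{New epoch:} Stop if $F(y)=0$. Set $v_0\gets y$ and $A_0\gets14r/\|F(y)\|$.
\FOR{$k=0,1,2,\dots$}
\STATE If $\|F(v_k)\|\le\frac12\|F(y)\|$, set $y\gets v_k$ and begin a new epoch.
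\STATE If $(v_k,r)$ is not stable, set $r\gets r/2$ and begin a new epoch.
\STATE $\lambda_k\gets r/\|F(v_k)\|$, \quad $A_{k+1}\gets A_k+\lambda_k$, \quad $\beta_k\gets\lambda_k/A_{k+1}$.
\STATE $x_{k+1}\gets v_k-\lambda_kF(v_k)$, \quad $v_{k+1}\gets\beta_ky+(1-\beta_k)v_k-\lambda_kF(x_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the $q^{\rm th}$-order method, put
\[
\alpha=\frac{p(3q-1)}{2q},\qquad M=5^{p/q}L,\qquad \omega(u,s)=M\max\{(\|u\|/M)^{1/p},s\}^{p-q}s^{q-1}.
\]
Note that $p\le\alpha\le(3p-1)/2$. Let $\mathcal T(v,u)$ be any solution $x$ of
\begin{equation}\label{step}
P_v(x)-u+\omega(u,\|x-v\|)(x-v)=0.
\end{equation}
Lemma~\ref{lem:step} shows that a solution exists. As in~\cite{LJ}, we assume that this subproblem, which needs no further oracle calls, is solved exactly. For $q=1$ it is the rescaled gradient step
\[
x=v-M^{-1/p}\max\{\|u\|,\|F(v)-u\|\}^{1/p-1}(F(v)-u),
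\]
with $x=v$ if $F(v)=u$.

\begin{algorithm}[ht]
\caption{Anchored $q^{\rm th}$-Order ME Method}\label{alg:high}
\begin{algorithmic}
\STATE \textbf{Input:} $p$, $q$, $L$ and $x_0$.
\STATE \textbf{Initialization:} $\hat x\gets\mathcal T(x_0,0)$ and $R\gets2\|\hat x-x_0\|$.
\STATE \textbf{New epoch:} $A_0\gets1/(MR^{p-1})$, \quad $z_0\gets\hat x$, \quad $g_0\gets F(\hat x)$.
\FOR{$k=0,1,2,\dots$}
\STATE $t_k\gets(A_k/A_0)^{1/\alpha}$, \quad $u_k\gets\frac{t_k}{t_k+1}g_k$, \quad $v_k\gets\frac{x_0+t_kz_k-A_kg_k}{t_k+1}$, \quad $x_{k+1}\gets\mathcal T(v_k,u_k)$.
\STATE $\lambda_k\gets\min\{A_k/t_k,\ 1/\omega(u_k,\|x_{k+1}-v_k\|)\}$.
\STATE Call the step \emph{full} if $\lambda_k=A_k/t_k$, and \emph{damped} otherwise.
\STATE $A_{k+1}\gets A_k+\lambda_k$, \quad $\tau_k\gets(t_k+1)\lambda_k/A_{k+1}$.
\STATE $(z_{k+1},g_{k+1})\gets(1-\tau_k)(z_k,g_k)+\tau_k(x_{k+1},F(x_{k+1}))$.
\STATE If $A_{k+1}\|g_{k+1}\|>R$, or more than $(k+1)/3$ steps of this epoch were damped, set $R\gets2R$ and begin a new epoch.
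\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main results}
\begin{theorem}\label{thm:first}
Let $F$ be monotone and $p^{\rm th}$-order directionally Lipschitz with constant $L$, or let $p=1$ and $F$ be monotone and $L$-Lipschitz. For every $0<\epsilon<\|F(x_0)\|$, Algorithm~\ref{alg:first} finds an anchor with $\|F(y)\|\le\epsilon$ within
\[
C\big(p\Delta(L/\epsilon)^{1/p}+|\log(r_0/\Delta)|\big)
\]
evaluations of $F$. In particular, if $r_0=\rho(x_0)$, the anchor after $k$ evaluations satisfies
\[
\|F(y)\|\le L\Big(\frac{Cp\Delta}{k}\Big)^p.
\]
If moreover $\|F(x)\|\ge\mu\dist(x,\XS)^p$ for some $\mu>0$ and all $x$, the number of evaluations is at most $C\big((L/\mu)^{1/p}\log(2\|F(x_0)\|/\epsilon)+|\log(r_0/\Delta)|\big)$.
\end{theorem}

\begin{theorem}\label{thm:high}
Let $F$ be monotone and $(p,q)$-smooth with constant $L$. After $k$ steps of Algorithm~\ref{alg:high}, counted over all epochs, the best point $\bar x$ returned by $\mathcal T$ satisfies
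\[
\|F(\bar x)\|\le M(4\Delta)^p\Big(\frac{12\alpha}k\Big)^{\alpha}.
\]
If the algorithm is instead initialized with some $R\ge3\Delta$, it has a single epoch, and every iterate satisfies $\|F(x_k)\|\le\frac52MR^p(3\alpha/k)^p$ for $k\ge1$.
\end{theorem}

In the lower bounds, the output of a method counts as one of its queries.
\begin{theorem}\label{thm:lower}
Fix $p,k\ge1$ and $L,\Delta>0$. In each case below, $F$ is monotone, has constant $L$, and has a zero within distance $\Delta$ of $x_0$.
\begin{enumerate}
\item[(a)] In a dimension depending only on $k$, for every randomized first-order method there is a $p^{\rm th}$-order strongly Lipschitz $F$ such that, with probability at least $1/2$, the first $k$ queries all have residue at least $c_pL\Delta^pk^{-p}$. This $F$ is also directionally Lipschitz and $(p,1)$-smooth.
\item[(b)] Let $2\le q\le p$ and $d=3k$. For every deterministic method, even one that receives derivatives of all orders, there is a $(p,q)$-smooth $F$ for which the first $k$ queries all have residue at least $c_pL\Delta^pk^{-\alpha}$. If $q=p$, this $F$ is strongly Lipschitz.
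\end{enumerate}
\end{theorem}

\begin{remark}
On the strongly Lipschitz class, the optimal rate is thus $\Theta(k^{-p})$ for first-order methods and $\Theta(k^{-(3p-1)/2})$ for deterministic $p^{\rm th}$-order methods. The two rates coincide in~\cite{LJ}, but the optimal ones differ for every $p\ge2$. Given an upper bound on $\Delta$, Theorems~\ref{thm:reg} and~\ref{thm:high} with $q=1$ yield the rate $O(k^{-p})$ on this class for the last iterate.
\end{remark}
\begin{remark}
The growth condition in Theorem~\ref{thm:first} replaces the strong monotonicity used for the restarted first-order method in~\cite{LJ}. For $p\ge2$, a $\mu$-strongly monotone operator cannot be directionally Lipschitz: the inequality $\mu\|F\|^2\le\ip{DF\,F}{F}\le L^{1/p}\|F\|^{3-1/p}$ would fail near its zero.
\end{remark}

\section{Discrete-Time Convergence Analysis}\label{sec:analysis}
The usual analysis of an explicit anchored method applies a Lipschitz inequality between two nearby iterates. No such inequality is available for Algorithm~\ref{alg:first}. We instead run the exact scheme~\eqref{prox} with the step sizes that the algorithm has chosen, and use the distance between the two trajectories as a Lyapunov function.

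\subsection{Proof of Theorem~\ref{thm:first}}
Fix an epoch with anchor $y$ and radius $r$. Write $\eta=\|F(y)\|$, $\Delta_y=\dist(y,\XS)$ and $\bar\lambda=2r/\eta$. Every update has $\lambda_k\le\bar\lambda$. Since $A_0=7\bar\lambda$, it also has $\beta_k\le1/8$.

\begin{lemma}\label{lem:fejer}
If $(v,r)$ is stable, then $r\le2\dist(v,\XS)$. Within an epoch, $\|v_k-x^\star\|\le\|y-x^\star\|$ for all $x^\star\in\XS$.
\end{lemma}
\begin{proof}
Let $f=F(v)$, $\lambda=r/\|f\|$ and $x=v-\lambda f$. Stability and $\ip{F(x)}{x-x^\star}\ge0$ give
\[
\|F(x)\|\le\tfrac98\|f\|,\qquad \ip{F(x)}{v-x^\star}\ge\lambda\ip{F(x)}f\ge\tfrac78\lambda\|f\|^2.
\]
These imply $r\le\frac97\|v-x^\star\|$. They also imply $\|v-\lambda'F(x)-x^\star\|\le\|v-x^\star\|$ for $0\le\lambda'\le\frac87\lambda$, because $\frac87(\frac98)^2<\frac74$. The point $v_{k+1}$ is a convex combination of $y$ and $v_k-\frac{\lambda_k}{1-\beta_k}F(x_{k+1})$, so the second claim follows by induction.
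\end{proof}

Suppose that the epoch makes at least one update, so that $r\le2\Delta_y$. Define $w_k$ by~\eqref{prox} with the same $\lambda_k$ and $A_k$. This sequence is used only in the analysis. Translate so that $y=0$.

\begin{lemma}\label{lem:prox}
The quantity $h_k=\|F(w_{k+1})\|+\|w_k\|/A_{k+1}$ satisfies $h_k\le\min\{3\eta,\,34\Delta_y/A_{k+1}\}$.
\end{lemma}
\begin{proof}
The resolvent $(I+\lambda_kF)^{-1}$ is nonexpansive. It maps $(1-\beta_k)w_k$ to $w_{k+1}$, maps $\lambda_kF(0)$ to $0$, and fixes $\XS$. By induction, $\|w_k-x^\star\|\le\|x^\star\|$ for $x^\star\in\XS$, and
\[
\|w_k\|\le\min\{(A_k-A_0)\eta,\,2\Delta_y\}.
\]
Let $b_k=A_kF(w_k)$. Equation~\eqref{prox} can be written in the two forms
\[
A_k(w_{k+1}-w_k)=-\lambda_k(w_{k+1}+b_{k+1}),\qquad A_{k+1}(w_{k+1}-w_k)=-\lambda_k(w_k+b_{k+1}).
\]
Multiplying $\ip{F(w_{k+1})-F(w_k)}{w_{k+1}-w_k}\ge0$ by $A_kA_{k+1}/\lambda_k$ therefore gives
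\[
\ip{b_{k+1}}{w_{k+1}}+\|b_{k+1}\|^2\le\ip{b_k}{w_k}+\ip{b_k}{b_{k+1}}.
\]
By Young's inequality, $\|b_k+w_k\|^2-\|w_k\|^2$ is nonincreasing. Its initial value is $(A_0\eta)^2$, so $\|b_k\|\le2\|w_k\|+A_0\eta$. Both bounds follow, since $A_0\eta=14r\le28\Delta_y$.
\end{proof}

\begin{lemma}\label{lem:epoch}
An epoch makes at most $C\Delta_y/r$ updates.
\end{lemma}
\begin{proof}
Let $E_k=A_k^2\|v_k-w_k\|^2$, so that $E_0=0$. For a fixed update, write
\[
f=F(v_k),\qquad \delta=F(x_{k+1})-F(w_{k+1}),\qquad \xi=(w_{k+1}-w_k)/\lambda_k,\qquad u=(1-\beta_k)(f+\xi).
\]
Then $\|\xi\|\le h_k$ and $A_{k+1}(v_{k+1}-w_{k+1})=A_k(v_k-w_k)-\lambda_kA_{k+1}\delta$. Monotonicity between $x_{k+1}$ and $w_{k+1}$ gives $\ip\delta{v_k-w_k}\ge\lambda_k\ip\delta{f+\xi}$. Since $A_k=(1-\beta_k)A_{k+1}$, we obtain
\[
E_{k+1}-E_k\le\lambda_k^2A_{k+1}^2\big(\|\delta\|^2-2\ip\delta u\big)=\lambda_k^2A_{k+1}^2\big(\|\delta-u\|^2-\|u\|^2\big).
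\]
Stability and $\beta_k\le1/8$ give $\|\delta-u\|\le\frac14\|f\|+2h_k$ and $\frac78\|f\|\le\|u\|+h_k$. Hence
\[
\|\delta-u\|^2-\|u\|^2\le\tfrac18\|f\|^2+8h_k^2-\tfrac{49}{128}\|f\|^2+h_k^2\le9h_k^2-\tfrac14\|f\|^2.
\]
Recall that $\lambda_k\|f\|=r$, and put $S_k=\sum_{i=1}^kA_i^2$. Summing over the first $k$ updates yields
\begin{equation}\label{key}
r^2S_k\le36\sum_{i=0}^{k-1}\lambda_i^2A_{i+1}^2h_i^2.
\end{equation}

We apply~\eqref{key} with each bound of Lemma~\ref{lem:prox}. The bound $h_i\le3\eta=6r/\bar\lambda$, together with $\sum_{i<k}\lambda_i^2\le\bar\lambda A_k$, gives $S_k\le CA_k^3/\bar\lambda$. By concavity,
\[
S_k^{1/3}-S_{k-1}^{1/3}\ge\frac{A_k^2}{3S_k^{2/3}}\ge c\bar\lambda^{2/3}.
\]
This holds after every update, so $S_k\ge c\bar\lambda^2k^3$. The bound $A_{i+1}h_i\le34\Delta_y$ gives $r^2S_k\le C\Delta_y^2\bar\lambda^2k$. Comparing the two estimates proves the lemma.
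\end{proof}

\paragraph{Proof of Theorem~\ref{thm:first}:}
Let $\gamma=10^{-4}L^{-1/p}$ and $N=\Delta/(\gamma\epsilon^{1/p})$. The pair $(v,r)$ is stable whenever $r\le\gamma\|F(v)\|^{1/p}$. This is Theorem~\ref{thm:reg}(b), and it is immediate in the Lipschitz case. Lemma~\ref{lem:fejer} then gives
\begin{equation}\label{init}
\gamma\|F(x_0)\|^{1/p}\le2\Delta,\qquad\text{hence}\qquad 1<\|F(x_0)\|/\epsilon\le(2N)^p.
\end{equation}
The same lemma gives $\Delta_y\le\Delta$ for every anchor. It also shows that initialization ends after at most $2+|\log_2(r_0/\Delta)|$ doublings, with $\gamma\|F(x_0)\|^{1/p}<r\le\max\{r_0,4\Delta\}$.

The radius is halved only if $r>\gamma\|F(v_k)\|^{1/p}\ge\frac\gamma2\|F(y)\|^{1/p}$, and $\|F(y)\|$ never increases. Every epoch therefore has $r\ge\frac\gamma4\|F(y)\|^{1/p}$. Epochs with the same anchor have geometrically decreasing radii. By Lemma~\ref{lem:epoch}, their total number of updates is at most
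\begin{equation}\label{anchor}
C\Delta_y/(\gamma\|F(y)\|^{1/p}).
\end{equation}
The residue at least halves from one anchor to the next. Summing~\eqref{anchor} over the anchors with $\|F(y)\|>\epsilon$ gives at most $CN\sum_{j\ge0}2^{-j/p}\le2CpN$ updates.

Each epoch and each initial doubling costs $O(1)$ further evaluations. While $\|F(y)\|>\epsilon$, there are at most $1+\log_2(\|F(x_0)\|/\epsilon)$ anchors and $\log_2(16N)+|\log_2(r_0/\Delta)|$ halvings of $r$. With~\eqref{init}, this proves the first claim. If $r_0=\rho(x_0)$, then $1/N\le r_0/\Delta\le2\cdot10^4$. The logarithm is then $O(N)$, and solving for $\epsilon$ proves the second claim.

Under the growth condition, put $K=1/(\gamma\mu^{1/p})$. Then~\eqref{anchor} is at most $CK$, we have $N\le K(\|F(x_0)\|/\epsilon)^{1/p}$, and~\eqref{init} gives $K\ge1/2$. The same count proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:high}}
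\begin{lemma}\label{lem:step}
Equation~\eqref{step} has a solution. For any solution $x$, write $s=\|x-v\|$ and $\omega=\omega(u,s)$. Then $\|F(x)-u\|\le\frac32\omega s$, $\|F(x)\|\le\frac52\max\{\|u\|,Ms^p\}$, and
\begin{equation}\label{hpe}
\|\lambda(F(x)-u)+x-v\|\le(1-\lambda\omega/2)s\qquad\text{if }\lambda\ge0\text{ and }\lambda\omega\le1.
\end{equation}
\end{lemma}
\begin{proof}
For arbitrary $x$, let $m=\max\{\|u\|,Ms^p\}$ and $m'=\max\{m,\|F(x)\|\}$. Then $\omega s=M^{q/p}m^{1-q/p}s^q\le m$. If $s>0$, condition~\eqref{smooth} and $M^{q/p}=5L^{q/p}$ give
\[
\|F(x)-P_v(x)\|\le L^{q/p}(m')^{1-q/p}s^q\le\frac{m'}{5m}\,\omega s\le\frac{m'}5.
\]
Consequently, $\|P_v(x)\|\le2m$ implies $m'\le\frac52m$ and $\|F(x)-P_v(x)\|\le\frac12\omega s$. This implication is trivial if $s=0$.

The condition $\|P_v(x)\|\le2m$ holds on every sufficiently large sphere about $v$, since $P_v$ has degree less than $p$. On such a sphere, monotonicity of $F$ shows that the inner product of the left side of~\eqref{step} with $x-v$ is at least $\frac12\omega s^2-\|F(v)-u\|s>0$. Brouwer's theorem gives a solution.

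At any solution, $\|P_v(x)\|\le\|u\|+\omega s\le2m$. Thus $m'\le\frac52m$ and $\|F(x)-u+\omega(x-v)\|\le\frac12\omega s$, which imply all three bounds.
\end{proof}

Within an epoch, $0<\tau_k\le1$, and $\tau_k=1$ exactly on full steps. Hence $(z_k,g_k)=\sum_i\pi_i(y_i,F(y_i))$ is a convex combination of points on the graph of $F$. Put $\chi_k=\sum_i\pi_i\ip{F(y_i)-g_k}{y_i-z_k}$. Monotonicity gives $\chi_k=\frac12\sum_{i,j}\pi_i\pi_j\ip{F(y_i)-F(y_j)}{y_i-y_j}\ge0$ and, for every $x$,
\begin{equation}\label{enl}
\ip{F(x)-g_k}{x-z_k}+\chi_k=\sum_i\pi_i\ip{F(x)-F(y_i)}{x-y_i}\ge0.
\end{equation}
We use the Lyapunov function
\[
V_k=A_k\ip{g_k}{z_k-x_0}+\tfrac12A_k^2\|g_k\|^2+(t_k+1)A_k\chi_k.
\]
Applying~\eqref{enl} at the zero $x^\star$ nearest to $x_0$ gives
\begin{equation}\label{Vlow}
V_k\ge\tfrac12\|A_kg_k+x^\star-x_0\|^2-\tfrac12\Delta^2.
\end{equation}

\begin{lemma}\label{lem:descent}
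We have $0<\|\hat x-x_0\|\le2\Delta/\sqrt3$. In an epoch with $R\ge2\|\hat x-x_0\|$, we have $\|F(\hat x)\|\le MR^p$ and $V_{k+1}\le V_k\le0$. On a damped step,
\[
V_{k+1}\le V_k-\tfrac38t_k^2\|x_{k+1}-v_k\|^2.
\]
\end{lemma}
\begin{proof}
Let $s=\|\hat x-x_0\|$, which is positive because $F(x_0)\ne0$. By~\eqref{hpe}, the quantity $\lambda\ip{F(\hat x)}{\hat x-x_0}+\frac12\lambda^2\|F(\hat x)\|^2$ is nonpositive for $0\le\lambda\le1/(Ms^{p-1})$, and is at most $-\frac38s^2$ at the right endpoint. As in~\eqref{Vlow}, it is at least $-\frac12\Delta^2$. This proves the bound on $s$ and $V_0\le0$. Also, $\|F(\hat x)\|\le\frac32Ms^p\le MR^p$.

For the descent, translate so that $x_0=0$, omit the index $k$, and mark the index $k+1$ by $+$. Write
\[
x=x_{k+1},\quad f=F(x),\quad e=f-u,\quad n=t+1,\quad\theta=t\lambda/A\in(0,1],\quad\Gamma=\ip{f-g}{x-z}.
\]
The updates give $A^+\tau=n\lambda$ and $A^+(1-\tau)=A-t\lambda=(1-\theta)A$. Consequently,
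\begin{align*}
A^+g^+&=Ag+n\lambda e,\\
A^+\ip{g^+}{z^+}&=(A-t\lambda)\ip gz+n\lambda\ip fx-(A-t\lambda)\tau\Gamma,\\
A^+\chi^+&=(1-\theta)A(\chi+\tau\Gamma).
\end{align*}
By~\eqref{enl}, $\chi+\tau\Gamma=(1-\tau)\chi+\tau(\chi+\Gamma)\ge0$. Moreover $t^+=t(1+\theta/t)^{1/\alpha}\le t+\theta$, so $(1-\theta)(t^++1)\le n$. It follows that $(t^++1)A^+\chi^+\le nA(\chi+\tau\Gamma)$. The total coefficient of $\Gamma$ is then $\tau(nA-A+t\lambda)=tn\lambda$, and
\begin{align*}
V^+-V&\le\lambda\big(n\ip fx-t\ip gz+tn\Gamma\big)+n\lambda\ip e{Ag}+\tfrac12n^2\lambda^2\|e\|^2\\
&=\lambda\ip{nf-tg}{nx-tz}+n\lambda\ip e{Ag}+\tfrac12n^2\lambda^2\|e\|^2\\
&=\tfrac12n^2\big(\|\lambda e+x-v\|^2-\|x-v\|^2\big).
\end{align*}
The last line uses $nf-tg=ne$ and $nv=tz-Ag$. Now apply~\eqref{hpe}, noting that $\lambda\omega=1$ on a damped step.
\end{proof}

\begin{lemma}\label{lem:norestart}
An epoch with $R\ge\max\{2\Delta,2\|\hat x-x_0\|\}$ never ends.
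\end{lemma}
\begin{proof}
Lemma~\ref{lem:descent} and~\eqref{Vlow} give $A_k\|g_k\|\le2\Delta\le R$, so the first restart condition never holds. Since $A_k=t_k^\alpha/(MR^{p-1})$, we also have $\|u_k\|\le MR^pt_k^{-\alpha}$.

Let $s=\|x_{k+1}-v_k\|$ and $\zeta=t_k^{3/2}s/R$. Using $t_k\ge1$, $\alpha q/p-1=\frac32(q-1)$ and $\alpha-1\le\frac32(p-1)$, we get
\[
\frac{A_k}{t_k}\,\omega(u_k,s)\le\max\big\{t_k^{\alpha q/p-1}(s/R)^{q-1},\ t_k^{\alpha-1}(s/R)^{p-1}\big\}\le\max\{\zeta^{q-1},\zeta^{p-1}\}.
\]
A damped step therefore has $\zeta>1$. During the first $m$ steps, $t_k\le k+1\le m$. Each damped step among them thus lowers $V$ by at least $3R^2/(8m)\ge3\Delta^2/(2m)$. The total decrease is at most $\Delta^2/2$, so at most $m/3$ of these steps are damped.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:high}:}
By Lemmas~\ref{lem:descent} and~\ref{lem:norestart}, every epoch has $R\le4\Delta$. By concavity, a full step gives
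\[
t_{k+1}=t_k(1+1/t_k)^{1/\alpha}\ge t_k+2^{1/\alpha}-1\ge t_k+\tfrac1{2\alpha}.
\]
Suppose that an epoch has survived $m\ge1$ restart tests. At least $2m/3$ of those steps were full. Immediately after the last full one, $t\ge m/(3\alpha)$ and $g=F(x)$ for the point $x$ just computed. Since the test was passed,
\begin{equation}\label{full}
\|F(x)\|\le R/A=MR^pt^{-\alpha}\le MR^p(3\alpha/m)^\alpha.
\end{equation}

Let $\epsilon=\|F(\bar x)\|$, which we may assume positive. We have $\epsilon\le\|F(\hat x)\|\le MR^p$. By~\eqref{full}, an epoch with radius $R$ has made at most $1+3\alpha(MR^p/\epsilon)^{1/\alpha}\le4\alpha(MR^p/\epsilon)^{1/\alpha}$ steps. The radii double, and $\sum_{j\ge0}2^{-jp/\alpha}\le\sum_{j\ge0}2^{-2j/3}<3$. Hence $k\le12\alpha(M(4\Delta)^p/\epsilon)^{1/\alpha}$, which is the first claim.

If $R\ge3\Delta$, Lemma~\ref{lem:norestart} applies from the start, and $t:=t_{k-1}\ge1+(k-1)/(3\alpha)\ge k/(3\alpha)$. If $x_k$ comes from a full step, then $\|F(x_k)\|\le MR^pt^{-\alpha}$. Otherwise, Lemma~\ref{lem:descent} and~\eqref{Vlow} give $\|x_k-v_{k-1}\|\le R/t$, and Lemma~\ref{lem:step} gives $\|F(x_k)\|\le\frac52MR^p\max\{t^{-\alpha},t^{-p}\}$. Since $\alpha\ge p$ and $t\ge1$, the second claim follows. \qed

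\section{Lower Bounds}\label{sec:lower}
For $p\ge2$, a strongly Lipschitz operator must vanish to order $p$ at its zeros, by Theorem~\ref{thm:reg}(a). This excludes the usual affine hard instances. We pass to a rescaled Yosida regularization and show that the hardness survives.

\subsection{A regularization lemma}
Let $G$ be continuous and monotone. For each $x$, the map $y\mapsto G(y)+\|y-x\|^{p-1}(y-x)$ is strictly monotone and coercive, so it has a unique zero $y$. Define $\widehat G(x)=G(y)$. With $H(g)=\|g\|^{1/p-1}g$ and $H(0)=0$, the value $g=\widehat G(x)$ is the unique solution of
\begin{equation}\label{lift}
g=G(x-H(g)).
\end{equation}

\begin{lemma}\label{lem:lift}
Let $q\le p$, and let $G$ be smooth and monotone with a unique zero $x^\star$. Suppose that $\|D^{(m)}G\|\le C_p\|G\|^{1-m/p}$ for $2\le m\le q$. Then $F=\widehat G$ is monotone, vanishes only at $x^\star$, and is smooth elsewhere. With a constant depending only on $p$, it is $(p,m)$-smooth for every $m\le q$, and it is strongly Lipschitz if $q=p$.
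\end{lemma}
\begin{proof}
We have $x=y+H(F(x))$ and $F(x)=G(y)$. Since $G$ and $H$ are monotone, so is $F$, and its only zero is $x^\star$. Also $\ip{F(x)}{x-x^\star}\ge\|F(x)\|^{1+1/p}$, so $\|F(x)\|\le\|x-x^\star\|^p$. We claim that
\begin{equation}\label{der}
\|D^{(m)}F(x)\|\le C_p\|F(x)\|^{1-m/p}\qquad(x\ne x^\star,\ 1\le m\le q).
\end{equation}
The substitution $(G,F)\mapsto(a^{-p}G(a\,\cdot),a^{-p}F(a\,\cdot))$, $a>0$, preserves~\eqref{lift}, the hypothesis and the claim. We may therefore assume that $g=F(x)$ has norm $1$.

Let $J=DG(y)$ and $K=DH(g)$. The matrix $K$ is symmetric with $\frac1pI\preceq K\preceq I$, and $J$ is monotone. From $I+JK=(K^{-1}+J)K$ we get
\[
\|(I+JK)^{-1}\|\le p,\qquad\|(I+JK)^{-1}J\|=\|(I-(I+JK)^{-1})K^{-1}\|\le p(p+1).
\]
The implicit function theorem shows that $F$ is smooth near $x$. Differentiating~\eqref{lift} $m$ times gives $(I+JK)D^{(m)}F=JB_m+B_m'$, with $B_1=I$ and $B_1'=0$. For $m\ge2$, the tensors $B_m,B'_m$ are fixed sums of compositions of $D^{(i)}F$ with $i<m$, $D^{(i)}H$ with $i\le m$, and $D^{(i)}G$ with $2\le i\le m$. Induction on $m$ proves~\eqref{der}.

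It follows that $\|D^{(m)}F(x)\|\le C_p\|x-x^\star\|^{p-m}$. Hence $F\in C^{q-1}$, its derivatives of order less than $q$ vanish at $x^\star$, and $D^{(q-1)}F$ is locally Lipschitz. The case $m=1$ of~\eqref{der} shows that $\|F\|^{1/p}$ is $C_p$-Lipschitz. On the segment $[v,x]$, except possibly at $x^\star$, we therefore have $\|D^{(m)}F\|\le C_p(\|F(x)\|^{1/p}+\|x-v\|)^{p-m}$. Taylor's formula with integral remainder gives $(p,m)$-smoothness. If $q=p$, then~\eqref{der} gives both~\eqref{strong} and the Lipschitz continuity of $D^{(p-1)}F$.
\end{proof}

Take $x_0=0$. If $F$ has constant $L_0$ and a zero of norm at most $\Delta_0$, then $(L/L_0)a^{-p}F(a\,\cdot)$ with $a=\Delta_0/\Delta$ has constant $L$ and a zero of norm at most $\Delta$. It is thus enough to construct instances with constant $C_p$ and to bound their residues divided by $\Delta_0^p$.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
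Set $n=140k$.
\begin{lemma}\label{lem:bern}
Let $j\le k$ and $\Phi(z)=P(z)/\prod_{i=1}^j(1-t_iz)$, where $\deg P\le j$, $t_i\in[0,\frac12]$ and $\Phi(1)=1$. Then $|\Phi(\zeta)|\ge\frac12$ for some $\zeta$ with $\zeta^n=-1$.
\end{lemma}
\begin{proof}
Let $B\ge1$ be the maximum of $|\Phi|$ on the unit circle, and let $h=1/(8k)$. The maximum principle gives $|\Phi|\le B$ on the unit disc. Applied on the exterior, including infinity, it gives $|P(z)|\le B\prod_i|z-t_i|$ for $|z|\ge1$. For $1\le|z|\le1+h$,
\[
\frac{|z-t_i|^2}{|1-t_iz|^2}=1+\frac{(|z|^2-1)(1-t_i^2)}{|1-t_iz|^2}\le1+16h.
\]
Thus $|\Phi|\le(1+16h)^{k/2}B\le\mathrm eB$ for $|z|\le1+h$. Cauchy's estimate gives $|\Phi'|\le8\mathrm ekB$ on the unit circle. A maximizer on the circle is within arc length $\pi/n$ of a root of $\zeta^n=-1$, and $8\mathrm e\pi/140<1/2$.
\end{proof}

\emph{The instance.} Let $U$ be block diagonal, with each block equal to the signed shift $\be_1\mapsto\be_2\mapsto\dots\mapsto\be_n\mapsto-\be_1$. Let $Z$ be the coordinate space of the first block. Set
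\[
b=4\sqrt n\,\be_1\in Z,\qquad G(y)=(I-U)y-b,\qquad F=\widehat G.
\]
The operator $G$ is monotone because $U$ is orthogonal. Its unique zero is $2\sqrt n(\be_1+\dots+\be_n)$, which has norm $2n$. Lemma~\ref{lem:lift} with $q=p$ gives the required regularity; for $p=1$, note that $F$ is affine. The eigenvalues of a block are the roots of $\zeta^n=-1$, and the entries of its unit eigenvectors have modulus $n^{-1/2}$. Every $\Phi$ in Lemma~\ref{lem:bern} therefore satisfies
\begin{equation}\label{Phi}
\|\Phi(U)b\|^2=16\sum_{\zeta^n=-1}|\Phi(\zeta)|^2\ge4.
\end{equation}

\emph{Random rotation.} Fix the random seed of the method and run it on $Q^\top F(Q\,\cdot)$, where $Q$ is a Haar orthogonal matrix. Let $\tilde x_j$ be $Q$ times its $j^{\rm th}$ query. Reveal $Q$ gradually: first its value on a query, and then the value of $Q^\top$ on $F(\tilde x_j)$. Conditionally on what has been revealed, $Q$ is uniform among the orthogonal matrices consistent with it.

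The component of a new query orthogonal to all earlier queries and answers is thus mapped to a uniform direction orthogonal to their images. This direction can be generated by projecting a fresh standard Gaussian vector $\xi_j$. We may therefore couple the run with independent standard Gaussians $\xi_1,\dots,\xi_k$ so that
\begin{equation}\label{span}
\tilde x_j\in\operatorname{span}\big(\{\xi_j\}\cup\{\tilde x_i,F(\tilde x_i):i<j\}\big).
\end{equation}

Let $W=\operatorname{span}\{U^i\xi_j:0\le i<n,\ j\le k\}$, which is invariant under $U$. We have $\operatorname{tr}U^i=0$ for $0<i<n$. By the law of large numbers, the Gram matrix of the vectors $U^i\be_1$ and $U^i\xi_j/\sqrt d$ converges in probability to the identity as the number of blocks grows. Choose that number so that, with probability at least $1/2$, the Gram matrix is at least $\frac12I$. On this event,
\begin{equation}\label{angle}
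\|z+w\|\ge\tfrac12\|z\|\qquad(z\in Z,\ w\in W).
\end{equation}

\emph{Induction on the queries.} Assume~\eqref{angle}. We construct $t_1,\dots,t_k\in[0,\frac12]$ such that $\|F(\tilde x_j)\|\ge1$ and $\tilde x_j,F(\tilde x_j)\in\mathcal K_j$. Here $\mathcal K_0=W$ and
\[
\mathcal K_j=W+\Big\{f(U)b:\ f(z)=P(z)\Big/\prod_{i\le j}(1-t_iz),\ P\text{ real},\ \deg P\le j-1\Big\}.
\]
These subspaces are nested. By~\eqref{span} and induction, $\tilde x_j\in\mathcal K_{j-1}$. For $\lambda\in[0,1]$ and $t=\lambda/(1+\lambda)$, the solution of $y+\lambda G(y)=\tilde x_j$ is
\[
y_\lambda=(1-t)(I-tU)^{-1}(\tilde x_j+\lambda b).
\]
It belongs to the space $\mathcal K_j$ formed with $t_j=t$. Write $y_\lambda\in f(U)b+W$. Then $G(y_\lambda)\in-\Phi(U)b+W$, where $\Phi(z)=1-(1-z)f(z)$ satisfies the hypotheses of Lemma~\ref{lem:bern}. By~\eqref{Phi} and~\eqref{angle}, $\|G(y_\lambda)\|\ge1$ for all $\lambda\in[0,1]$.

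The intermediate value theorem now gives $\lambda\in(0,1]$ with $\lambda=\|G(y_\lambda)\|^{1/p-1}$. By uniqueness in~\eqref{lift},
\[
F(\tilde x_j)=G(y_\lambda)=(\tilde x_j-y_\lambda)/\lambda.
\]
Taking $t_j=\lambda/(1+\lambda)$ completes the induction.

Averaging over the seed and $Q$, we find a fixed $Q$ for which all $k$ residues are at least $1$ with probability at least $1/2$. The zero has norm $280k$, so rescaling proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
\emph{The instance.} Fix a smooth $\phi$ with $0\le\phi'\le1$, $\phi(t)=0$ for $t\le1$ and $\phi(t)=t-2$ for $t\ge3$. Then $t-2\le\phi(t)\le|t|$. Set
\[
n=2k,\qquad\epsilon=n^{p/(2q)},\qquad\ell=\epsilon/\sqrt n=\epsilon^{1-q/p}.
\]
For orthonormal vectors $\be_1,\dots,\be_n\in\br^{3k}$, write $y_i=\ip{\be_i}y$ and define
\[
G(y)=\ell\Big(y-4n\,\be_1-\sum_{i=1}^{n-1}\phi(y_i)\be_{i+1}\Big),\qquad F=\widehat G.
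\]
Since $I-G/\ell$ is nonexpansive, $G$ is monotone. Its unique zero is $\sum_i(4n-2i+2)\be_i$, which has norm at most $4n^{3/2}$.

Summing the coordinate equations and using $\phi(t)\ge t-2$ gives
\begin{equation}\label{chain}
\|G(y)\|\le\epsilon\quad\Longrightarrow\quad y_i\ge4n-2(i-1)-\sqrt n\,\epsilon/\ell\ge n+2\quad(1\le i\le n).
\end{equation}
Thus $G$ is affine near every point with $\|G(y)\|\le\epsilon$. At all other points, $\|D^{(m)}G(y)\|\le C_p\ell\le C_p\|G(y)\|^{1-m/p}$ for $2\le m\le q$, because $\epsilon\ge1$. Lemma~\ref{lem:lift} therefore applies.

\emph{A query reveals at most two directions.} Suppose that $0\le j\le n-2$ and $x_i=0$ for $j<i\le n$. Let $g=F(x)$ and $y=x-H(g)$. If $\|g\|\le\epsilon$, then $|y_n|\le\epsilon^{1/p}\le n$, contrary to~\eqref{chain}. Hence $\|g\|>\epsilon$.

Put $\lambda=\|g\|^{1/p-1}$. The equation $x=y+\lambda G(y)$ gives $|y_{j+1}|\le\|g\|^{1/p}$, and $y_{i+1}=\frac{\lambda\ell}{1+\lambda\ell}\phi(y_i)$ for $j<i<n$. Since $p\ge q\ge2$,
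\[
0\le y_{j+2}<\ell\|g\|^{2/p-1}\le\epsilon^{(2-q)/p}\le1.
\]
It follows that $y_i=0$ for $i>j+2$. Near $y$, the operator $G$ therefore equals the monotone operator obtained by deleting the terms with $i\ge j+2$ from its sum. By continuity and uniqueness in~\eqref{lift}, the regularizations of these two operators agree near $x$. All derivatives of $F$ at $x$ are thus determined by $x$ and $\be_1,\dots,\be_{j+2}$.

\emph{The resisting oracle.} When the method makes its $m^{\rm th}$ query, choose $\be_{2m-1},\be_{2m}$ orthogonal to the earlier vectors $\be_i$ and to the first $m$ queries. This is possible in dimension $3k$. The preceding argument with $j=2m-2$ determines an answer that is consistent with all later choices, and shows that the residue exceeds $\epsilon$. Finally, $\epsilon/(4n^{3/2})^p=4^{-p}(2k)^{-\alpha}$, so rescaling proves the claim. \qed

\section{Conclusions}\label{sec:conclu}
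The optimal first-order rate for $p^{\rm th}$-order strongly Lipschitz ME problems is $\Theta(k^{-p})$. A single directional inequality suffices to attain it, with no knowledge of the problem parameters. Under $(p,q)$-smoothness, $q^{\rm th}$-order information raises the optimal deterministic exponent to $p(3q-1)/(2q)$.

We have not optimized the constants, and those in Theorem~\ref{thm:first} are large. Our lower bounds for $q\ge2$ cover only deterministic methods. For $1<q<p$ they concern the $(p,q)$-smooth class, and they do not exclude better rates on its strongly Lipschitz subclass. Acceleration of second-order methods under extra smoothness is studied in~\cite{Extra}.

\end{document}
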